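# A Short Proof of the Bias and Variance Theorem for Weighted Difference Quotients in Uniform Random Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and De Brabanter (2020) estimate the derivative of a regression function by a weighted average of $k$ symmetric difference quotients. Their Theorem 1 gives a bound on its conditional bias and its asymptotic conditional variance at the interior points of a uniform random design, as $k\to\infty$. We prove this theorem from the strong law of large numbers, without expanding any order statistic. The constants are unchanged, a Lipschitz first derivative suffices, and the remainders have the same law at every interior point. We also show that the remainders vanish at all interior points simultaneously, in probability, if and only if $k/\log n\to\infty$. The same method gives their bounds for the unsmoothed second order estimator when the second derivative is Lipschitz and both tuning parameters diverge.

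**Keywords:** derivative estimation, random design, uniform spacings, strong law of large numbers

## 1. Introduction

We first review earlier work and explain what is simpler in the present argument. We then fix the model and compare it with the equispaced case.

### 1.1. Previous work and the existing proof

Müller et al. (1987) used difference quotients in derivative estimation. For equispaced design, Charnigo et al. (2011) and De Brabanter et al. (2013) reduced their variance by averaging symmetric quotients over several lags. Wang and Lin (2015) and Wang et al. (2019) developed related estimators by regressing on difference sequences.

The closest work is Liu and De Brabanter (2020), which builds on Liu and De Brabanter (2018) and carries the weighted average over to random design. We take its Theorem 1 as the main theorem, since the consistency result, the convergence rates, the choice of $k$ and the analysis of smoothing for the first derivative all start from it.

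The only proof we know is theirs (Appendices A and C of the 2020 paper). A Taylor expansion and a variance identity reduce the problem to a quadratic and a cubic sum of spacings. The Beta distribution is used to expand three kinds of spacing as a mean plus an $O_p$ term. These expansions are substituted into the sums, and the $k$ remainders are added. Adding a growing number of dependent $O_p$ terms needs a further argument, such as moment bounds for products of spacings, which is left implicit. So is the argument for uniformity in the design point.

We keep the elementary reduction and replace everything after it. Numbering the gaps outward from the design point turns both sums, up to scale, into partial sums of fixed sequences that depend neither on the design point nor on the sample size. The strong law then gives their limits at once. There are no Beta moments to compute and no remainders to multiply or add. Uniformity needs no separate argument, because the design point has disappeared from the formulas.

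The tool is the classical representation of uniform spacings by exponential variables (Rényi, 1953; Pyke, 1965), and we include its short proof. Combining it with limit theorems for sums is standard (Shorack and Wellner, 1986). Reordering the exponentials at a fixed index is also a known device; see, for example, Necir (2026). Our contribution is their application to this estimator. No result of Liu and De Brabanter is assumed.

Section 2 states the theorem and discusses uniformity and smoothing. Section 3 treats the second order estimator, and Section 4 concludes. **The complete proof of the main theorem is Appendices A and B.** The other appendices prove supplementary results.

### 1.2. Equispaced and random design

Let $U_{(1)}<\dots<U_{(n)}$ be the order statistics of $n$ independent uniform variables on $[0,1]$, and write $\mathbb U$ for this design. The model is

$$Y_i=r(U_{(i)})+e_i,\qquad i=1,\dots,n, \tag{1}$$

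where the errors are i.i.d., independent of $\mathbb U$, with mean zero and variance $\sigma_e^2<\infty$. Let $k=k(n)$ be a positive integer with $2k+1\le n$. Call $i$ *interior* if $k+1\le i\le n-k$. For such $i$ and $1\le j\le k$, put

$$a_j=U_{(i+j)}-U_{(i)},\qquad b_j=U_{(i)}-U_{(i-j)},\qquad d_j=a_j+b_j .$$

The dependence on $i$ is suppressed. The equispaced design $u_i=i/(n+1)$ has $a_j=b_j=j/(n+1)$. The task is to show that these values give the correct leading terms in random design too. We write $x\sim y$ when $x/y\to1$.

## 2. First order derivative estimation

The estimator of Liu and De Brabanter gives the $j$-th symmetric quotient a weight proportional to $d_j^2$:

$$\hat Y_i^{(1)}=\sum_{j=1}^k\frac{d_j^2}{S_i}\,\frac{Y_{i+j}-Y_{i-j}}{d_j},\qquad S_i=\sum_{j=1}^k d_j^2 . \tag{2}$$

Its target is $r'(U_{(i)})$. Its conditional mean and variance depend only on $U_{(i-k)},\dots,U_{(i+k)}$, so one may condition either on these points or on all of $\mathbb U$.

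### 2.1. Approach based on a single exponential sequence

Let $\xi_1,\xi_2,\dots$ be independent exponential variables with mean one, and put

$$G_m=\xi_1+\xi_2+\dots+\xi_m,\qquad R_j=\xi_1+\xi_3+\dots+\xi_{2j-1},\qquad L_j=\xi_2+\xi_4+\dots+\xi_{2j}.$$

We abbreviate $G_{n+1}$ to $G$.

**Lemma 1** *The design $\mathbb U$ has the law of $(G_1,\dots,G_n)/G$. For every interior $i$, the vector $(a_j,b_j)_{j\le k}$ has the law of $(R_j/G,\,L_j/G)_{j\le k}$.*

Proof: see Appendix A. ■

### 2.2. Asymptotic bias and variance

The variance is governed by $S_i$, and the bias by $S_i$ and

$$T_i=\sum_{j=1}^k d_j(a_j^2+b_j^2).$$

The equispaced values of these two sums are

$$s=\frac{\sum_{j=1}^k4j^2}{(n+1)^2}=\frac{2k(k+1)(2k+1)}{3(n+1)^2},\qquad t=\frac{\sum_{j=1}^k4j^3}{(n+1)^3}=\frac{k^2(k+1)^2}{(n+1)^3}.$$

Define the relative remainders $\delta_i$ and $\delta_i'$ by

$$1+\delta_i=\frac{T_i/t}{S_i/s},\qquad 1+\delta_i'=\frac{s}{S_i}.$$

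**Theorem 1** *In model (1), let $r'$ be Lipschitz on $[0,1]$ with constant $\mathcal B$, and let $k\to\infty$ as $n\to\infty$. For every interior $i$,*

$$\big|\operatorname{bias}[\hat Y_i^{(1)}\mid\mathbb U]\big|\le \mathcal B\,\frac{3k(k+1)}{4(n+1)(2k+1)}\,(1+\delta_i) \tag{3}$$

*and*

$$\operatorname{Var}[\hat Y_i^{(1)}\mid\mathbb U]=\frac{3\sigma_e^2(n+1)^2}{k(k+1)(2k+1)}\,(1+\delta_i'). \tag{4}$$

*The law of $(\delta_i,\delta_i')$ does not depend on $i$, and for every $\varepsilon>0$,*

$$\max_{k+1\le i\le n-k}\mathbf P\big(|\delta_i|+|\delta_i'|>\varepsilon\big)\to0 . \tag{5}$$

Proof: see Appendix B. ■

If $r$ is twice continuously differentiable, take $\mathcal B=\sup_{[0,1]}|r''|$. The additive remainders in (3) and (4) are $o_p(n^{-1}k)$ and $o_p(n^2k^{-3})$, uniformly over interior $i$. This is Theorem 1 of Liu and De Brabanter (2020). As in their statement, $k$ may diverge arbitrarily slowly, and $k/n$ need not tend to zero.

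### 2.3. Uniformity over the interior points

One could also read "uniformly" with the maximum in (5) inside the probability. The next result shows exactly when that version holds. In particular, it is false under the sole assumption $k\to\infty$, so the original statement must be understood as in (5).

**Proposition 1** *Let $k\to\infty$, and take maxima over interior $i$. If $k/\log n\to\infty$, then $\max_i(|\delta_i|+|\delta_i'|)\to0$ in probability. Otherwise $\max_i|\delta_i'|$ does not tend to zero in probability.*

Proof: see Appendix C. ■

The threshold $\log n$ is familiar from moving averages (Erdős and Rényi, 1970) and maximal $k$-spacings (Deheuvels and Devroye, 1984).

### 2.4. A remark on smoothing the noisy derivatives

Theorem 2 of Liu and De Brabanter (2020) concerns a local polynomial fit to the values (2). It combines their Theorem 1 with an additional hypothesis on the errors $\tilde e_i=\hat Y_i^{(1)}-\mathbf E[\hat Y_i^{(1)}\mid\mathbb U]$. These are taken to have a stationary correlation function $\rho_n$ with $n\int|\rho_n|$ bounded (their Assumption 5). Their variance is taken to be asymptotic to $v=2\sigma_e^2/s$, the leading term of (4). We do not reprove that theorem, because this hypothesis conflicts with $k\to\infty$.

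**Proposition 2** *In model (1), let $\sigma_e>0$, $k\to\infty$, $2k+3\le n$ and $i=k+2$. Suppose that*

$$\operatorname{Cov}\big(\tilde e_i,\tilde e_{i+1}\mid U_{(i)},U_{(i+1)}\big)=\tau_n^2\,\rho_n\big(U_{(i+1)}-U_{(i)}\big)$$

*for constants $\tau_n^2\sim v$ and measurable functions $\rho_n$ with $|\rho_n|\le1$. Then $n\int_0^1|\rho_n(u)|\,du\to\infty$.*

Proof: see Appendix D. ■

This concerns only the hypothesis. It does not imply that the smoothed estimator performs poorly.

## 3. Second order derivative estimation

Let $k_1,k_2$ be positive integers, and define interior points, $a_j$ and $b_j$ with $k=k_1+k_2$. For $1\le j\le k_2$, put

$$p_j=a_{j+k_1}-a_j,\qquad q_j=b_{j+k_1}-b_j,\qquad c_j=\tfrac12\,(a_j+a_{j+k_1}+b_j+b_{j+k_1}).$$

With $W=\sum_{j=1}^{k_2}(2j+k_1)^2$ and $w_j=(2j+k_1)^2/W$, the estimator of $r''(U_{(i)})$ in Liu and De Brabanter (2020) is

$$\hat Y_i^{(2)}=\sum_{j=1}^{k_2}\frac{w_j}{c_j}\left(\frac{Y_{i+j+k_1}-Y_{i+j}}{p_j}-\frac{Y_{i-j}-Y_{i-j-k_1}}{q_j}\right). \tag{6}$$

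**Theorem 2** *In model (1), let $r''$ be Lipschitz on $[0,1]$ with constant $\mathcal B_2$, and let $k_1,k_2\to\infty$ as $n\to\infty$. Then, uniformly over interior $i$ in the sense of (5),*

$$\big|\operatorname{bias}[\hat Y_i^{(2)}\mid\mathbb U]\big|\le\frac{\mathcal B_2}{(n+1)W}\sum_{j=1}^{k_2}(2j+k_1)\Big(j^2+jk_1+\frac{k_1^2}{3}\Big)\{1+o_p(1)\}$$

*and*

$$\operatorname{Var}[\hat Y_i^{(2)}\mid\mathbb U]\le\frac{4\sigma_e^2(n+1)^4}{k_1^2\,W}\{1+o_p(1)\}.$$

Proof: see Appendix E. ■

The summand in the bias bound equals $2j^3+3k_1j^2+\frac53k_1^2j+\frac13k_1^3$. For three times continuously differentiable $r$, the choice $\mathcal B_2=\sup_{[0,1]}|r'''|$ therefore gives their Theorem 3.

## 4. Conclusions

Seen from any interior point, a uniform random design is distributed as a rescaled piece of the same pair of random walks. The strong law for these walks proves the bias and variance theorem for weighted difference quotients whenever $k\to\infty$ and $r'$ is Lipschitz. The same representation handles the second order estimator. We have not derived the bias and variance of the smoothed estimators. Proposition 2 indicates that such an analysis should start from the actual covariances of the noisy derivatives.

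## Appendix A. Proof of Lemma 1

The vector $(G_1,\dots,G_{n+1})$ has density $e^{-g_{n+1}}$ on $\{0<g_1<\dots<g_{n+1}\}$, which is constant in the first $n$ coordinates. Hence $(G_1,\dots,G_n)/G$ is uniform on $\{0<u_1<\dots<u_n<1\}$, as is $\mathbb U$.

The $n+1$ gaps into which the design cuts $[0,1]$ thus have the law of $(\xi_1,\dots,\xi_{n+1})/G$. Since the $\xi$'s are i.i.d. and $G$ is symmetric in them, we may assign them to the gaps in any order. Moving outward from $U_{(i)}$, assign $\xi_1,\xi_3,\dots,\xi_{2k-1}$ to the first $k$ gaps on the right and $\xi_2,\xi_4,\dots,\xi_{2k}$ to the first $k$ gaps on the left. ■

## Appendix B. Proof of Theorem 1

In (2), the $2k$ distinct observations $Y_{i\pm j}$ have coefficients $\pm d_j/S_i$. By Taylor's formula, $r(U_{(i+j)})-r(U_{(i-j)})$ differs from $d_j\,r'(U_{(i)})$ by at most $\mathcal B(a_j^2+b_j^2)/2$. Therefore

$$\operatorname{Var}[\hat Y_i^{(1)}\mid\mathbb U]=\frac{2\sigma_e^2}{S_i},\qquad \big|\operatorname{bias}[\hat Y_i^{(1)}\mid\mathbb U]\big|\le\frac{\mathcal B\,T_i}{2S_i}.$$

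These are (4) and (3), by the definitions of $\delta_i'$ and $\delta_i$.

By Lemma 1, the pair $(S_i/s,\,T_i/t)$ has the law of

$$\left(\Big(\frac{n+1}{G}\Big)^{2}\,\frac{\sum_{j\le k}(R_j+L_j)^2}{\sum_{j\le k}4j^2},\quad \Big(\frac{n+1}{G}\Big)^{3}\,\frac{\sum_{j\le k}(R_j+L_j)(R_j^2+L_j^2)}{\sum_{j\le k}4j^3}\right), \tag{7}$$

which does not involve $i$. By the strong law, almost surely $G\sim n+1$, $R_j\sim j$ and $L_j\sim j$. In each ratio of sums, the $j$-th term of the numerator is thus asymptotic to the $j$-th term of the denominator. Divergent positive series with asymptotically equal terms have asymptotically equal partial sums. So (7) tends to $(1,1)$ almost surely, hence in probability, and (5) follows. ■

## Appendix C. Proof of Proposition 1

By Lemma 1, we may take $U_{(l)}=G_l/G$ for all $l$. At every interior point, $Ga_j$ and $Gb_j$ are then sums of $j$ independent exponentials.

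*Part I (sufficiency).* For $|\lambda|\le\frac12$, we have $\mathbf E e^{\lambda(\xi_1-1)}=e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}$. Fix $0<\varepsilon\le1$. The exponential Markov inequality with $\lambda=\pm\varepsilon/2$ gives

$$\mathbf P(|G_j-j|>\varepsilon k)\le2e^{-\varepsilon^2k/4},\qquad j\le k .$$

So, outside an event of probability at most $4nk\,e^{-\varepsilon^2k/4}$, both $Ga_j$ and $Gb_j$ lie within $\varepsilon k$ of $j$ for all interior $i$ and all $j\le k$. This probability tends to zero when $k/\log n\to\infty$. Outside the exceptional event,

$$G^2S_i=\sum_{j\le k}4j^2+O(\varepsilon k^3),\qquad G^3T_i=\sum_{j\le k}4j^3+O(\varepsilon k^4)$$

for all interior $i$, with absolute implied constants. The two sums on the right are at least $k^3$ and $k^4$ respectively. Since $G\sim n+1$ and $\varepsilon$ is arbitrary, the claim follows.

*Part II (necessity).* If $k/\log n\not\to\infty$, pass to a subsequence on which $k\le C\log n$ for some constant $C>0$. Put $\theta=e^{-1/(4C)}<1$, so that $\theta^{2k}\ge n^{-1/2}$. Let

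$$Q=\frac{\sum_{j\le k}(R_j+L_j)^2}{\sum_{j\le k}4j^2}.$$

By Appendix B, $Q\to1$ almost surely. The density of $(\xi_1,\dots,\xi_{2k})$ is at least $\theta^{2k}$ times that of $\theta(\xi_1,\dots,\xi_{2k})$, and $Q$ is homogeneous of degree two in these variables. Hence, for large $n$,

$$\mathbf P(Q\le\theta)\ge\theta^{2k}\,\mathbf P(\theta^2Q\le\theta)\ge\frac1{2\sqrt n}.$$

The $N=\lfloor(n-1)/(2k)\rfloor$ interior indices $i=k+1,3k+1,\dots,(2N-1)k+1$ use disjoint sets of gaps. At these indices, the variables $G^2S_i/\sum_{j\le k}4j^2$ are therefore independent copies of $Q$. The probability that all of them exceed $\theta$ is at most $\exp\{-N/(2\sqrt n)\}\to0$. So, with probability tending to one along the subsequence,

$$\max_i\,(1+\delta_i')\ge\frac1\theta\Big(\frac{G}{n+1}\Big)^2 .$$

The right side tends almost surely to $1/\theta>1$. ■

## Appendix D. Proof of Proposition 2

Let $d_j^{+}=a_{j+1}+b_{j-1}$, with $b_0=0$, be the value of $d_j$ at the index $i+1$. Collecting the errors common to $\tilde e_i$ and $\tilde e_{i+1}$ gives

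$$\Gamma:=\operatorname{Cov}(\tilde e_i,\tilde e_{i+1}\mid\mathbb U)=\frac{\sigma_e^2}{S_iS_{i+1}}\sum_{j=1}^{k-1}\big(d_{j+1}d_j^{+}+d_jd_{j+1}^{+}\big)\ge0 .$$

Apply Lemma 1 with $k+1$ in place of $k$. Then $Gd_j$ and $Gd_j^+$ become $R_j+L_j$ and $R_{j+1}+L_{j-1}$, with $L_0=0$. Both are almost surely asymptotic to $2j$. Summing as in Appendix B shows that $\Gamma/v\to1$ in probability.

Both errors have conditional mean zero, so the hypothesis gives $\mathbf E\rho_n(a_1)=\mathbf E\Gamma/\tau_n^2$. By Fatou's lemma, the lower limit of this quantity is at least one. Since $\rho_n\le1$, it follows that $\mathbf E\{1-\rho_n(a_1)\}\to0$.

Fix $M>0$. By Lemma 1, $a_1$ has the law of $U_{(1)}$, so $na_1$ has density $(1-x/n)^{n-1}$ on $[0,n]$. For large $n$, this density is at least $e^{-M}/2$ on $[0,M]$. Hence $\int_0^M\{1-\rho_n(x/n)\}\,dx\to0$, and so $\liminf_n n\int_0^1|\rho_n|\ge M$. As $M$ is arbitrary, the claim follows. ■

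## Appendix E. Proof of Theorem 2

The conditional means of the two quotients in (6) are the averages of $r'(U_{(i)}+x)$ over $x\in[a_j,a_{j+k_1}]$ and over $x\in[-b_{j+k_1},-b_j]$. The midpoints of these intervals are a distance $c_j$ apart. Averaging the inequality $|r'(U_{(i)}+x)-r'(U_{(i)})-xr''(U_{(i)})|\le\mathcal B_2x^2/2$ over each of them gives

$$\big|\operatorname{bias}[\hat Y_i^{(2)}\mid\mathbb U]\big|\le\mathcal B_2\sum_{j=1}^{k_2}\frac{w_jm_j}{c_j}, \tag{8}$$

where

$$m_j=\tfrac16\big(a_j^2+a_ja_{j+k_1}+a_{j+k_1}^2+b_j^2+b_jb_{j+k_1}+b_{j+k_1}^2\big).$$

An observation shared by two quotients enters (6) through them with opposite signs. All cross covariances are therefore nonpositive, as in Appendix J of Liu and De Brabanter (2020). Thus

$$\operatorname{Var}[\hat Y_i^{(2)}\mid\mathbb U]\le2\sigma_e^2\sum_{j=1}^{k_2}\frac{w_j^2}{c_j^2}\big(p_j^{-2}+q_j^{-2}\big). \tag{9}$$

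By Lemma 1, we may substitute $(R_j/G,L_j/G)$ for $(a_j,b_j)$ in the right sides of (8) and (9) without changing their joint law. This removes $i$. Almost surely, for each $\varepsilon>0$ there is a finite $C_\varepsilon$ such that $|R_j-j|+|L_j-j|\le C_\varepsilon+\varepsilon j$ for all $j$. As $k_1\to\infty$, these deviations at the indices $j$ and $j+k_1$ are therefore $o(j+k_1)$ uniformly in $j$. Consequently, almost surely and uniformly in $j\le k_2$,

$$Gc_j\sim2j+k_1,\qquad G^2m_j\sim j^2+jk_1+k_1^2/3 .$$

Together with $G\sim n+1$, this turns (8) into the stated bias bound. It also shows that the right side of (9) equals

$$\frac{4\sigma_e^2(n+1)^4}{k_1^2W}\,\{1+o(1)\}\sum_{j=1}^{k_2}\frac{w_j}{2}\left\{\Big(\frac{k_1}{R_{j+k_1}-R_j}\Big)^2+\Big(\frac{k_1}{L_{j+k_1}-L_j}\Big)^2\right\}.$$

The last sum is a convex combination, with nonrandom weights, of variables distributed as $Z=(k_1/G_{k_1})^2$. We have $Z\to1$ almost surely, and the Gamma integral gives $\mathbf EZ=k_1^2/\{(k_1-1)(k_1-2)\}\to1$. By bounded convergence,

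$$\mathbf E|Z-1|=\mathbf EZ-1+2\,\mathbf E(1-Z)^+\to0 .$$

The convex combination therefore tends to one in $L^1$, which proves the variance bound. ■

## References

R. Charnigo, B. Hall, and C. Srinivasan. A generalized $C_p$ criterion for derivative estimation. *Technometrics*, 53(3):238–253, 2011.

K. De Brabanter, J. De Brabanter, B. De Moor, and I. Gijbels. Derivative estimation with local polynomial fitting. *Journal of Machine Learning Research*, 14:281–301, 2013.

P. Deheuvels and L. Devroye. Strong laws for the maximal $k$-spacing when $k\le c\log n$. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66:315–334, 1984.

P. Erdős and A. Rényi. On a new law of large numbers. *Journal d'Analyse Mathématique*, 23:103–111, 1970.

Y. Liu and K. De Brabanter. Derivative estimation in random design. In *Advances in Neural Information Processing Systems 31*, 2018.

Y. Liu and K. De Brabanter. Smoothed nonparametric derivative estimation using weighted difference quotients. *Journal of Machine Learning Research*, 21(65):1–45, 2020.

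H.-G. Müller, U. Stadtmüller, and T. Schmitt. Bandwidth choice and confidence intervals for derivatives of noisy data. *Biometrika*, 74(4):743–749, 1987.

A. Necir. Weighted Gaussian approximations for increments of the uniform empirical and quantile processes: fixed-endpoint extensions to the finite-count scale. arXiv:2606.28222, 2026.

R. Pyke. Spacings. *Journal of the Royal Statistical Society, Series B*, 27(3):395–449, 1965.

A. Rényi. On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4:191–231, 1953.

G.R. Shorack and J.A. Wellner. *Empirical Processes with Applications to Statistics*. Wiley, 1986.

W. Wang and L. Lin. Derivative estimation based on difference sequence via locally weighted least squares regression. *Journal of Machine Learning Research*, 16:2617–2641, 2015.

W. Wang, P. Yu, L. Lin, and T. Tong. Robust estimation of derivatives using locally weighted least absolute deviation regression. *Journal of Machine Learning Research*, 20(60):1–49, 2019.
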